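\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf Sharp Hitczenko--Kwapie\'n inequalities for high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere of $\mathbb{R}^d$; for $d=1$ this is a Rademacher sequence. We find the best lower bound for the probability that a weighted sum of these vectors reaches its root mean square, for every $d\geq d_0$. Here $d_0$ is an absolute constant, which we do not compute. For scalar weights and each $n\geq3$, the probability $P(|a_1U_1+\cdots+a_nU_n|\geq\|a\|)$ is smallest exactly when the $|a_i|$ are equal and nonzero, and its infimum over all $n$ is $P(\chi_d^2\geq d)$. The same bounds hold for the probability that any nonzero form $\sum_{i\neq j}A_{ij}\langle U_i,U_j\rangle$ is positive. For matrix weights the best constant is $P(\chi_1^2\geq1)=0.3173\ldots$. In fact every nonconstant quadratic form in $(U_1,\dots,U_n)$ exceeds its mean with probability larger than this number. These results are exact versions of two asymptotic conjectures of Chasapis, Liu and Tkocz.
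\end{abstract}

\section{Introduction}

Let $(\epsilon_i)$ be a Rademacher sequence and let $a\in\mathbb{R}^n$ have Euclidean norm $\|a\|$. The sum $a\cdot\epsilon=a_1\epsilon_1+\cdots+a_n\epsilon_n$ has standard deviation $\|a\|$, and Chebyshev's inequality says nothing about how the mass of $|a\cdot\epsilon|$ is divided by that level. Tomaszewski (see \cite{Gu86}) asked whether $P(|a\cdot\epsilon|\leq\|a\|)\geq\frac12$. The opposite direction is described by the constants
$$
G_n=\inf\{P(|a\cdot\epsilon|\geq\|a\|):a\in\mathbb{R}^n\},\qquad G=\inf_nG_n,
$$
and the Hitczenko--Kwapie\'n conjecture \cite{HK94} is that $G=\frac7{32}$.

Burkholder \cite{Bu68} obtained $G>0$, and Oleszkiewicz \cite{Ol96} obtained $G\geq\frac1{10}$. Hu, Lan and Sun \cite{HLS19} found that $G_7=\frac7{32}$. For $n\leq7$ they also computed the constants $G_n'$ in which the inequality is strict and all $a_i$ are nonzero. Their work describes the events in question by the sign of $\sum_{i\neq j}a_ia_j\epsilon_i\epsilon_j$, and this form without a diagonal is our starting point. Both conjectures are now theorems. The first was proved by Keller and Klein \cite{KK22}, and the second by Hollom and Portier \cite{HP23}, after work of Dvo\v r\'ak and Klein \cite{DK22}. The corresponding question for general quadratic forms in signs goes back to Ben-Tal, Nemirovski and Roos \cite{BNR02}. Lower bounds of about $0.031$ and $0.035$ for it are given in \cite{Ve08} and \cite{DK22}.

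A random sign is a uniform point of the unit sphere of $\mathbb{R}$. From now on, $U_1,U_2,\dots$ are independent and uniform on the unit sphere of $\mathbb{R}^d$, and $|\cdot|$ is the Euclidean norm. Put
\begin{equation}\label{Gnd}
G_{n,d}=\inf\Big\{P\Big(\Big|\sum_{i=1}^na_iU_i\Big|\geq\|a\|\Big):a\in\mathbb{R}^n\Big\},\qquad G_{\infty,d}=\inf_nG_{n,d}.
\end{equation}
Define $G'_{n,d}$ in the same way, with a strict inequality and all $a_i\neq0$. K\"onig and Rudelson \cite{KR20} used $G_{\infty,d}$ to bound the volume of non-central sections of the cube. They proved that $G_{\infty,d}\geq(2\sqrt3-3)/(3+4/d)$ for $d\geq2$, and that $G_{\infty,d}>0.2$ for $d\geq100$. Chasapis, Liu and Tkocz \cite{CLT22} allowed matrix weights and considered
\begin{equation}\label{Gtilde}
\widetilde G_d=\inf P\Big(\Big|\sum_{i=1}^nT_iU_i\Big|^2\geq E\Big|\sum_{i=1}^nT_iU_i\Big|^2\Big),
\end{equation}
the infimum being over all $n$ and all real $d\times d$ matrices $T_i$. They proved that $\widetilde G_d\geq(7-4\sqrt3)/75\approx0.001$. Write
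$$
p_d=P(\chi_d^2\geq d).
$$
In \cite[Section 4.3]{CLT22} they conjectured that $G_{\infty,d}\to\frac12$ and $\widetilde G_d\to p_1=0.3173\ldots$ as $d\to\infty$.

We prove both conjectures by finding the constants exactly. There is an absolute constant $d_0$ such that, for all $d\geq d_0$ and all $n\geq2$,
$$
G_{n,d}=G'_{n,d}=P(|U_1+\cdots+U_n|\geq\sqrt n),\qquad G_{\infty,d}=p_d,\qquad\widetilde G_d=p_1
$$
(see Theorem \ref{thm-const} and Remark \ref{rem-matrix}). These identities follow from sharp inequalities for general quadratic forms, namely Theorems \ref{thm-main} and \ref{thm-matrix}. Some restriction on $d$ is necessary, since $\frac7{32}<p_1$. We have not computed $d_0$, and the dimensions $2\leq d<d_0$ remain open.

A limit theorem in $d$ cannot give these identities by itself. For fixed $d$ there are weights whose probability is arbitrarily close to the infimum, so each error term has to be small compared with the distance from the extremal configuration. For scalar weights we show that the symmetries of the problem force this. For matrix weights we use a second order expansion obtained by Stein's method.

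Section 2 treats scalar weights and Section 3 treats matrix weights. The letters $C,c$ denote positive constants which may change from line to line. These constants, and those in $O(\cdot)$, may depend on a fixed exponent such as the order of a moment, but never on $n$, $d$ or the weights. We always assume that $d$ exceeds a sufficiently large constant of the same kind. For a matrix, $\|\cdot\|$ is the Hilbert--Schmidt norm. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

\section{On scalar weights}

Let $\cA_n$ be the space of real symmetric $n\times n$ matrices with zero diagonal. For $A\in\cA_n$ put
$$
Q_A=\sqrt{d/2}\,\sum_{i\neq j}A_{ij}\langle U_i,U_j\rangle,
$$
so that $EQ_A=0$ and $EQ_A^2=\|A\|^2$. For $A\neq0$ put
$$
F(A)=P(Q_A>0),\qquad\gamma(A)=\frac{\tr A^3}{\|A\|^3}.
$$
Let $K_n\in\cA_n$ have all off-diagonal entries equal to $1$, and let $\gamma_n=\gamma(K_n)=(n-2)/\sqrt{n(n-1)}$. The two results of this section are the following.

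\begin{thm}\label{thm-main}
There are absolute constants $d_0$ and $C$ such that, for all $d\geq d_0$, $n\geq3$ and nonzero $A\in\cA_n$,
\begin{equation}\label{main}
\left|F(A)-F(K_n)-\frac{\gamma_n-\gamma(A)}{3\sqrt{\pi d}}\right|\leq C\,\frac{\gamma_n-\gamma(A)}{d^{3/4}}.
\end{equation}
Moreover $F(A)\geq F(K_n)$. Equality holds if and only if $A_{ij}=ts_is_j$ for all $i\neq j$, for some $t>0$ and $s\in\{-1,1\}^n$.
\end{thm}

\begin{thm}\label{thm-const}
Let $d\geq d_0$ and $n\geq2$. Then
$$
G_{n,d}=G'_{n,d}=P(|U_1+\cdots+U_n|\geq\sqrt n).
$$
For $n\geq3$ the minimizers in (\ref{Gnd}) are the vectors with $|a_1|=\cdots=|a_n|>0$. Furthermore $\frac12=G_{2,d}>G_{3,d}>\cdots$, and $G_{\infty,d}=p_d$.
\end{thm}

\begin{rem}
Let $d\geq d_0$ and $n\geq2$.

(a) If $X_1,\dots,X_n$ are independent rotation invariant vectors in $\mathbb{R}^d$, then conditioning on their lengths gives $P(\sum_{i\neq j}A_{ij}\langle X_i,X_j\rangle\geq0)\geq G_{n,d}>p_d$. No moment assumption is needed.

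(b) Let $v_1,\dots,v_n$ lie in a real Hilbert space. Apply Theorem \ref{thm-main} with $A_{ij}=\pm\langle v_i,v_j\rangle$. It shows that each of the events $|\sum v_i\otimes U_i|^2\geq\sum|v_i|^2$ and $|\sum v_i\otimes U_i|^2\leq\sum|v_i|^2$ has probability at least $G_{n,d}$. Equal vectors are extremal for the first event, and the vertices of a centered regular simplex for the second. With such coefficients, the questions of Tomaszewski and of Hitczenko and Kwapie\'n therefore have the same answer $p_d$.
\end{rem}

\subsection{Some lemmas}

Let $\rho,\rho_1,\rho_2,\dots$ be positive random variables, independent of each other and of $(U_i)$, whose squares have the law of $\chi_d^2/d$. The vectors $\sqrt d\,\rho_iU_i$ are then standard Gaussian. We have $E\rho^2=1$ and
\begin{equation}\label{rho}
1-E\rho=\tfrac12E(\rho-1)^2\leq\frac1d,\qquad E(\rho-1)^4\leq\frac C{d^2},\qquad E\rho^k\leq C
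\end{equation}
for each fixed $k\in\mathbb{Z}$. Let $Q_A^*$ be obtained from $Q_A$ by replacing each $U_i$ with $\rho_iU_i$. Its conditional expectation given $(U_i)$ is $(E\rho)^2Q_A$. Jensen's inequality and the equivalence of the moments of a Gaussian quadratic form give, for each fixed $p\geq1$,
\begin{equation}\label{mom}
\|Q_A\|_p\leq C\|A\|.
\end{equation}
We will also use the Landau--Kolmogorov inequality: for $f\in C^l[0,1]$ and $0\leq k\leq l$,
\begin{equation}\label{LK}
\|f^{(k)}\|_\infty\leq C_l\|f\|_\infty^{1-k/l}\big(\|f\|_\infty+\|f^{(l)}\|_\infty\big)^{k/l}.
\end{equation}
Below, $\|D^kf\|$ is the norm of the $k$-th derivative as a multilinear form. By polarization it is enough to estimate directional derivatives.

\begin{lem}\label{lem-decay}
Let $\varphi(A)=Ee^{\ii Q_A}$. For each fixed $m\in\mathbb{N}$ we have $|\varphi(A)|\leq C(1+\|A\|)^{-m}$.
\end{lem}

\noindent{\bf Proof.} Let $J$ be the characteristic function of the first coordinate of $\sqrt d\,U_1$. We first show that
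\begin{equation}\label{J}
|J(y)|\leq(1+cy^2)^{-m-1},\qquad y\in\mathbb{R}.
\end{equation}
Put $l=4m+7$. The projection of $\sqrt d\,U_1$ on $\mathbb{R}^l$ is $rU'$, where $U'$ is uniform on the unit sphere of $\mathbb{R}^l$ and independent of $r\geq0$. Since $\rho^2r^2$ has the law of $\chi_l^2$ and $E\rho^{-2m-3}\geq1$, we have $Er^{-2m-3}\leq C$. The Fourier transform of the law of $U'$ is $O(|y|^{-(l-1)/2})$. Hence $|J(y)|\leq C|y|^{-2m-3}$, which gives (\ref{J}) for $|y|\geq y_0$, with $y_0$ depending only on $m$. For $|y|\leq1$ we have $0\leq J(y)\leq1-y^2/4$, because the coordinate has variance $1$ and fourth moment at most $3$. On $1\leq|y|\leq y_0$, $J(y)$ tends uniformly to $e^{-y^2/2}$ as $d\to\infty$, so $|J|\leq\frac34$ there. Thus (\ref{J}) holds for small $c$.

Next let $S=\sum a_iU_i$ with $\|a\|=1$. Writing $e^{-s^2|S|^2/2}$ as a Gaussian characteristic function, we get
$$
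Ee^{-s^2|S|^2/2}=E\prod_iJ(sa_i\rho)\leq E(1+cs^2\rho^2)^{-m-1}\leq C\min(1,s^{-2m-2}).
$$
Integration against $s^{2m-1}ds$ gives $E|S|^{-2m}\leq C$.

Finally we decouple, as in G\"otze \cite{Go79}. Let $A\neq0$. A random choice shows that some $I\subseteq\{1,\dots,n\}$ satisfies $\sum_{i\in I,j\notin I}A_{ij}^2\geq\|A\|^2/4$. Let $(U_i')$ be an independent copy of $(U_i)$, and put $V_j=\sum_{i\in I}A_{ij}(U_i-U_i')$ for $j\notin I$. Apply the Cauchy--Schwarz inequality in the variables $(U_j)_{j\notin I}$, and then integrate out these variables. This gives
$$
|\varphi(A)|^2\leq E\prod_{j\notin I}\big|J(\sqrt2\,|V_j|)\big|\leq C\,E\Big(\sum_{j\notin I}|V_j|^2\Big)^{-m}.
$$
Each $V_j$ is $\sigma_j$ times a normalized sum $S$ as above, and $\sum\sigma_j^2\geq\|A\|^2/2$. By the convexity of $t^{-m}$, the last expectation is at most $C(\sum\sigma_j^2)^{-m}$. Together with $|\varphi|\leq1$, this proves the lemma.\hfill$\square$

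\medskip
In particular $Q_A$ has no atoms if $A\neq0$.

\begin{lem}\label{lem-smooth}
$F$ is of class $C^{20}$ on $\cA_n\setminus\{0\}$, and $\|D^kF(A)\|\leq C\|A\|^{-k}$ for $0\leq k\leq20$.
\end{lem}

\noindent{\bf Proof.} Let $1\leq k\leq20$ and $\|B\|=1$. By (\ref{mom}), the derivative of order $2k$ of $t\mapsto\varphi(A+tB)$ is bounded by $C$. Lemma \ref{lem-decay} with $m=42$ and (\ref{LK}) with $l=2k$ give $\|D^k\varphi(A)\|\leq C(1+\|A\|)^{-21}$. We may therefore differentiate the inversion formula
\begin{equation}\label{inv}
F(A)=\frac12+\frac1\pi\int_0^\infty\im\varphi(sA)\,\frac{ds}s
\end{equation}
under the integral sign. We obtain
$$
\|D^kF(A)\|\leq C\int_0^\infty s^{k-1}(1+s\|A\|)^{-21}ds\leq C\|A\|^{-k}.\eqno\square
$$

\begin{lem}\label{lem-rem}
Put $R(A)=F(A)-\frac12+\gamma(A)/(3\sqrt{\pi d})$. Then
$$
\|D^kR(A)\|\leq Cd^{-3/4}\|A\|^{-k},\qquad0\leq k\leq5.
$$
\end{lem}

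\noindent{\bf Proof.} By homogeneity we may assume that $\|A\|=1$.

{\it Step 1.} We show by Lindeberg's method that $|F(A)-P(Q_A^*>0)|\leq C/d$. Fix an index $i$ and a nonzero $M\in\cA_n$. Write $M=M'+B$, where $B$ consists of the $i$-th row and column of $M$. Put $\beta=\|B\|^2/\|M\|^2$ and $f(r)=F(M'+rB)$. Lemma \ref{lem-smooth} gives
$$
|f'(1)|\leq C\sqrt\beta,\qquad|f''(r)|\leq C\beta\max(1,r^{-2})\quad(r>0).
$$
If $\beta<\frac12$, then $|f''|\leq C\beta$ on all of $\mathbb{R}$, and $f$ is even because $U_i$ is symmetric. So $|f'(1)|\leq C\beta$ for every value of $\beta$. Taylor's formula and (\ref{rho}) now give $|Ef(\rho_i)-f(1)|\leq C\beta/d$.

Apply this conditionally to the matrix $M$ obtained from $A$ by multiplying the $j$-th row and column by $\rho_j$ for every $j<i$. By Jensen's inequality and (\ref{rho}),
$$
E\beta\leq(E\|B\|^4)^{1/2}(E\|M\|^{-4})^{1/2}\leq C\sum_jA_{ij}^2.
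$$
Summing over $i$ proves the claim.

{\it Step 2.} Let $\nu=d/2$, and let $\lambda_k$ be the eigenvalues of $A$, so that $\sum\lambda_k=0$ and $\sum\lambda_k^2=1$. For $s>0$ we have $Ee^{\ii sQ_A^*}=\prod_k(1-\ii\lambda_ks/\sqrt\nu)^{-\nu}=\mu(s)e^{\ii\alpha(s)}$, where
$$
\mu(s)\leq(1+s^2/\nu)^{-\nu/2},\qquad0\leq\mu(s)-e^{-s^2/2}\leq\frac{s^4}{4\nu}\,\mu(s),
$$
$$
\alpha(s)=\nu\sum_k\Big(\arctan\frac{\lambda_ks}{\sqrt\nu}-\frac{\lambda_ks}{\sqrt\nu}\Big)=-\frac{\gamma(A)s^3}{3\sqrt\nu}+O\Big(\frac{s^5}{\nu^{3/2}}\Big),\qquad|\alpha(s)|\leq\frac{s^3}{3\sqrt\nu}.
$$
Hence
$$
\mu(s)\sin\alpha(s)=-\frac{\gamma(A)s^3e^{-s^2/2}}{3\sqrt\nu}+O\big(\nu^{-3/2}(s^5+s^9)\mu(s)\big).
$$
The inversion formula gives $P(Q_A^*>0)=\frac12-\gamma(A)/(3\sqrt{\pi d})+O(d^{-3/2})$. By Step 1, $|R|\leq C/d$ everywhere.

{\it Step 3.} Since $|\tr(B_1B_2B_3)|\leq\|B_1\|\|B_2\|\|B_3\|$, the function $\gamma$ satisfies the bounds of Lemma \ref{lem-smooth}. Therefore so does $R$. Apply (\ref{LK}) with $l=20$ to $t\mapsto R(A+tB)$, where $\|B\|=\frac12$. We get $\|D^kR(A)\|\leq Cd^{-1+k/20}$, which proves the lemma.\hfill$\square$

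\subsection{A consequence of symmetry}

The inequality $\gamma(A)\leq\gamma_n$ is Wilkins' bound for the skewness of a sample \cite{Wi44}, applied to the eigenvalues. We need a stable form of it.

\begin{lem}\label{lem-spec}
Let $n\geq3$, $A\in\cA_n$, $\|A\|=1$ and $\delta=\gamma_n-\gamma(A)$. Then $\delta\geq0$. If $\delta\leq\frac1{10}$, there is a unit vector $v\in\mathbb{R}^n$ such that
\begin{equation}\label{spec}
\sum_i\Big(v_i^2-\frac1n\Big)^2+\sum_{i\neq j}\Big(\sqrt{\tfrac{n-1}n}\,A_{ij}-v_iv_j\Big)^2\leq20\delta.
\end{equation}
\end{lem}

\noindent{\bf Proof.} Put $\beta=1/\sqrt{n(n-1)}$ and $\alpha=(n-1)\beta$. Then $\gamma_n=\alpha-\beta$ and $\alpha+\beta=\sqrt{n/(n-1)}$. The eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$ of $A$ have sum $0$ and sum of squares $1$. This gives $0<\lambda_1\leq\alpha$ and
$$
\sum_k(\lambda_k+\beta)^2=(\alpha+\beta)^2,\qquad\sum_k(\alpha-\lambda_k)(\lambda_k+\beta)^2=\delta.
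$$
In particular $\delta\geq0$. For $k\geq2$ we have $\alpha-\lambda_k\geq\sqrt{2/3}-\sqrt{1/2}>\frac1{10}$. The second identity therefore gives $\sum_{k\geq2}(\lambda_k+\beta)^2\leq10\delta$, and then the first gives $\alpha-\lambda_1\leq10\delta$. If $v$ is a unit eigenvector for $\lambda_1$, it follows that
$$
\|A+\beta I-(\alpha+\beta)vv^T\|^2\leq100\delta^2+10\delta\leq20\delta.
$$
Divide the matrix by $\alpha+\beta\geq1$, and note that $\beta/(\alpha+\beta)=1/n$.\hfill$\square$

\medskip
The next lemma is the key step. For fixed $n$ it is elementary, since $K_n$ is a critical point of every invariant function. What matters is that $C$ does not depend on $n$, although the maximum of $\gamma$ at $K_n$ degenerates as $n\to\infty$. The use of smooth symmetric functions of the weights is in the spirit of G\"otze \cite{Go85}.

\begin{lem}\label{lem-sym}
Let $n\geq3$, and let $f$ be a $C^5$ function on $\cA_n\setminus\{0\}$. Suppose that $f(tOAO^T)=f(A)$ for all $t>0$ and all signed permutation matrices $O$, and that $\|D^kf(A)\|\leq\|A\|^{-k}$ for $0\leq k\leq5$. Then
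$$
|f(A)-f(K_n)|\leq C(\gamma_n-\gamma(A)).
$$
\end{lem}

\noindent{\bf Proof.} Assume that $\|A\|=1$, and put $\delta=\gamma_n-\gamma(A)$. Since $|f|\leq1$, we may assume that $\delta\leq\frac1{100}$. Fix a smooth function $\chi$ equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. The function $\tilde f(B)=\chi(\|B\|^2)f(B)$ is invariant under signed permutations, and its derivatives up to order $5$ are bounded by $C$ on all of $\cA_n$.

For $\|a\|\leq1$, let $M(a)\in\cA_n$ have off-diagonal entries $a_ia_j$. Put
$$
u(a)=\tilde f(M(a)),\qquad w_{ij}(a)=D\tilde f(M(a))[e_ie_j^T+e_je_i^T]\quad(i\neq j).
$$
All partial derivatives of $u$ and $w_{ij}$ of order at most $4$ are bounded by $C$. The function $u$ is even in each variable. The function $w_{ij}$ is odd in $a_i$ and in $a_j$, and even in the other variables.

We use two elementary formulas. If $h$ is odd, then $h(t)/t=\int_0^1h'(st)\,ds$. If $h$ is even, then
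$$
\frac d{dx}h(\sqrt x)=\frac12\int_0^1h''(s\sqrt x)\,ds.
$$
Regard $u$ and $k_{ij}=w_{ij}/(a_ia_j)$ as functions of $x=(a_1^2,\dots,a_n^2)$ on the set $\{x\geq0,\ \sum x_i\leq1\}$. By the two formulas, the second partial derivatives of $u$ in $x$, and the first partial derivatives of $k_{ij}$ in $x$, are continuous and bounded by $C$ up to the boundary. Exchanging $x_i$ and $x_l$ turns $\partial_iu$ into $\partial_lu$, and $k_{ij}$ into $k_{lj}$. Therefore
\begin{equation}\label{swap}
|\partial_iu-\partial_lu|\leq C|x_i-x_l|,\qquad|k_{ij}-k_{lj}|\leq C|x_i-x_l|\quad(j\neq i,l),
\end{equation}
where $\partial_i=\partial/\partial x_i$.

Now take $v$ from Lemma \ref{lem-spec}. Put $x_i=v_i^2$, $x^*=(\frac1n,\dots,\frac1n)$ and $y=x-x^*$. Then $\sum y_i=0$ and $\|y\|^2\leq20\delta$. For $0\leq t\leq1$, (\ref{swap}) gives
$$
\Big|\frac d{dt}u(x^*+ty)\Big|=\frac1{2n}\Big|\sum_{i,l}(y_i-y_l)(\partial_iu-\partial_lu)\Big|\leq\frac C{2n}\sum_{i,l}(y_i-y_l)^2=C\|y\|^2.
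$$
The value of $u$ at $x^*$ is $\tilde f(K_n/n)=f(K_n)$. Hence
\begin{equation}\label{first}
|\tilde f(M(v))-f(K_n)|\leq C\delta.
\end{equation}

Next we bound the gradient of $\tilde f$ at $M(v)$. Since $\|M(v)\|^2=1-\frac1n-\|y\|^2>\frac14$, the function $\tilde f$ is homogeneous of degree zero near $M(v)$. Euler's identity reads $\sum_{i<j}x_ix_jk_{ij}(x)=0$, so $0$ is a weighted average of the numbers $k_{ij}(x)$. By at most two applications of (\ref{swap}), any two of these numbers differ by at most $C\|y\|$. Thus $|k_{ij}(x)|\leq C\|y\|$, and
$$
\|D\tilde f(M(v))\|^2\leq\sum_{i<j}x_ix_jk_{ij}(x)^2\leq C\delta.
$$
By (\ref{spec}), $\sqrt{(n-1)/n}\,A=M(v)+B$ with $\|B\|^2\leq20\delta$. Also $\tilde f(M(v)+B)=f(A)$. Taylor's formula gives
$$
|f(A)-\tilde f(M(v))|\leq C\sqrt\delta\,\|B\|+C\|B\|^2\leq C\delta.
$$
Combining this with (\ref{first}) proves the lemma.\hfill$\square$

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-const}}

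\noindent{\bf Proof of Theorem \ref{thm-main}.} Both $F$ and $\gamma$ are invariant under positive scaling and signed permutations. By Lemma \ref{lem-rem}, we can apply Lemma \ref{lem-sym} to $cd^{3/4}R$. This gives (\ref{main}). For large $d_0$ it follows that
\begin{equation}\label{stab}
F(A)-F(K_n)\geq\frac{\gamma_n-\gamma(A)}{6\sqrt{\pi d}}\geq0.
\end{equation}
If $F(A)=F(K_n)$, then $\gamma(A)=\gamma_n$, and (\ref{spec}) shows that $A$ has the stated form. The converse follows from the invariance of $F$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm-const}.} If $a$ has at most one nonzero coordinate, the probability in (\ref{Gnd}) is $1$. Otherwise
$$
\Big|\sum_ia_iU_i\Big|^2-\|a\|^2=\sum_{i\neq j}a_ia_j\langle U_i,U_j\rangle
$$
has no atoms. The probability, with either a strict or a non-strict inequality, is then $F(A)$ for $A_{ij}=a_ia_j$. For $n=2$ it equals $\frac12$ by symmetry. For $n\geq3$, Theorem \ref{thm-main} gives the minimum and the minimizers, because the products $|a_ia_j|$ have a common positive value only if the $|a_i|$ do.

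Apply (\ref{stab}) to $K_{n-1}$ with a zero row and column added. Since $\gamma_{n-1}<\gamma_n$, we get $G_{n-1,d}>G_{n,d}$. Finally, $G_{n,d}\to p_d$ by the central limit theorem in $\mathbb{R}^d$.\hfill$\square$

\section{On matrix weights}

We now consider quadratic forms which need not be rotation invariant. Put $\xi_i=\sqrt d\,U_i$ and $X=(\xi_1,\dots,\xi_n)\in\mathbb{R}^{nd}$.

\begin{thm}\label{thm-matrix}
There is an absolute constant $d_0$ with the following property. Let $d\geq d_0$ and $n\geq1$, and let $M$ be a real symmetric $nd\times nd$ matrix such that $Q=\langle X,MX\rangle$ is not constant. Then
$$
p_1<P(Q>EQ)<1-p_1.
$$
For each $d\geq d_0$, neither bound can be improved uniformly in $n$ and $M$.
\end{thm}

\begin{rem}\label{rem-matrix}
The variable $|\sum T_iU_i|^2$ in (\ref{Gtilde}) is a quadratic form in $X$. If it is constant, the probability in (\ref{Gtilde}) is $1$. If every $T_i$ is the projection on the first coordinate axis, that probability tends to $p_1$ as $n\to\infty$. Hence $\widetilde G_d=p_1$ for $d\geq d_0$.
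\end{rem}

Split $M$ into $d\times d$ blocks $M_{ij}$. Let $\Pi$ be the orthogonal projection onto the symmetric matrices all of whose diagonal blocks have trace zero. Since $|\xi_i|^2=d$, we have $Q-EQ=\langle X,(\Pi M)X\rangle$. If $M=\Pi M$, then the variables $\langle\xi_i,M_{ij}\xi_j\rangle$, $i\leq j$, are centered and orthogonal, and
\begin{equation}\label{var}
E\langle X,MX\rangle^2=2\|M\|^2-\frac4{d+2}\sum_i\|M_{ii}\|^2\geq\|M\|^2.
\end{equation}
For such $M$, for $v\in\mathbb{R}^{nd}$ and for fixed $p\geq1$, we also have
\begin{equation}\label{mom2}
\|\langle X,MX\rangle\|_p\leq C\|M\|,\qquad\big\||MX|\big\|_p\leq C\|M\|,\qquad\|\langle v,X\rangle\|_p\leq C|v|.
\end{equation}
These bounds follow in the same way as (\ref{mom}). For the first one, treat the diagonal and off-diagonal blocks separately.

\subsection{An inequality for gamma variables}

Extremal probabilities of nonnegative Gaussian quadratic forms were studied by Sz\'ekely and Bakirov \cite{SB03}. We need coefficients of both signs, and a stability term. We obtain both by comparing paths of steepest descent.

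\begin{lem}\label{lem-gamma}
Fix $\nu>0$, and let $\Gamma_1,\dots,\Gamma_N$ be independent gamma variables with shape $\nu$ and scale $1$. Let $\lambda_1\geq\cdots\geq\lambda_N$ satisfy $\sum\lambda_k^2=1$, and put $\eta=1-\max(\lambda_1,0)^2$. Then
$$
P\Big(\sum_k\lambda_k(\Gamma_k-\nu)>0\Big)\geq P(\Gamma_1>\nu)+\sigma_\nu(\eta).
$$
Here $\sigma_\nu$ is a nonnegative nondecreasing function which depends only on $\nu$ and is positive on $(0,1]$.
\end{lem}

\noindent{\bf Proof.} In the upper half-plane put $\psi_1(z)=-\log(1-z)-z$ and $\psi(z)=\sum_k\psi_1(\lambda_kz)$, with the principal logarithm. The characteristic function of our variable is $e^{\nu\psi(\ii s)}$. For $0<\theta<\pi$ put $\Delta(s)=1-2s\cos\theta+s^2$. Differentiation in $t\in\mathbb{R}$ shows that
\begin{align*}
h(t,\theta)&:=\frac{\im\psi_1(te^{\ii\theta})}{\sin\theta}=\int_0^t\frac{s(2\cos\theta-s)}{\Delta(s)}\,ds=\int_0^t\Big(\frac1{\Delta(s)}-1\Big)ds,\\
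\ell(t,\theta)&:=-\re\psi_1(te^{\ii\theta})+\cot\theta\,\im\psi_1(te^{\ii\theta})=\int_0^t\frac{s\,ds}{\Delta(s)}.
\end{align*}
The function $\ell$ is nonnegative and increases with $|t|$ on each half-line. It is at least $\int_0^{|t|}s(1+s)^{-2}ds$, and it is at most $2t^2$ for $|t|\leq\frac12$.

{\it Step 1: the path.} For $t\neq0$ we have $\partial_\theta h<0$. Moreover $h$ has a positive limit as $\theta\to0$ and a negative limit as $\theta\to\pi$, possibly infinite. So for each $r>0$ there is exactly one angle $\theta$ with $\sum_kh(\lambda_kr,\theta)=0$. This angle is smooth in $r$, and it tends to $\frac\pi2$ as $r\to0$.

On the resulting curve $z=re^{\ii\theta}$, the function $\psi$ is real and $\psi'\neq0$. Hence
\begin{equation}\label{level}
u=-\psi(z)=\sum_k\ell(\lambda_kr,\theta)
\end{equation}
increases strictly from $0$ to $\infty$ with $r$. Write the angle as $\theta(u)$.

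In the inversion formula we move the integral of $e^{\nu\psi(z)}dz/z$ from the positive imaginary axis to this curve. The connecting arc of small radius contributes $o(1)$, because its angle tends to $0$. If $\sum\lambda_k\neq0$ and $r$ is large, then $\sum_kh(\lambda_kr,\frac\pi2)=\sum_k(\arctan\lambda_kr-\lambda_kr)$ has the sign of $-\sum\lambda_k$. So in all cases $(\sum\lambda_k)\re z\geq0$ on the connecting arc of large radius. On that arc $|e^{\nu\psi(z)}|\leq\prod_k|1-\lambda_kz|^{-\nu}$, which tends to $0$. After an integration by parts we obtain
\begin{equation}\label{angle}
P\Big(\sum_k\lambda_k(\Gamma_k-\nu)>0\Big)=\frac12+\frac1\pi\int_0^\infty e^{-\nu u}d\theta(u)=\frac\nu\pi\int_0^\infty\theta(u)e^{-\nu u}du.
\end{equation}

{\it Step 2: comparison.} Let $\theta_1(u)$ be the angle function for $N=1$ and $\lambda_1=1$. It is less than $\frac\pi2$, since $h(r,\frac\pi2)<0$ for $r>0$. For each $\theta<\frac\pi2$ there is $t_\theta>0$ such that $h(t,\theta)>0$ for all nonzero $t<t_\theta$, and $h(t,\theta)<0$ for $t>t_\theta$. So $\theta_1$ takes each value $\theta\in(0,\frac\pi2)$ exactly once, namely at $\ell(t_\theta,\theta)$. In particular $\theta_1$ is strictly decreasing.

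Return to general coefficients, and suppose that $\theta=\theta(u)<\frac\pi2$. The equation $\sum_kh(\lambda_kr,\theta)=0$ forces $\lambda_1r\geq t_\theta$. By (\ref{level}),
$$
u\geq\ell(t_\theta,\theta)+\sum_{k\geq2}\ell(\lambda_kr,\theta).
$$
Hence $\theta(u)\geq\theta_1(u)$. If $u\geq\frac12$, then $r\geq\frac12$, and the last sum is at least $\sum_{k\geq2}\ell(\lambda_k/2,\theta)\geq\eta/18$. In that case $\theta(u)\geq\theta_1(u-\eta/18)$. Both conclusions are trivial if $\theta(u)\geq\frac\pi2$. By (\ref{angle}), the lemma holds with
$$
\sigma_\nu(\eta)=\frac\nu\pi\int_{1/2}^\infty\big(\theta_1(u-\eta/18)-\theta_1(u)\big)e^{-\nu u}du.\eqno\square
$$

\subsection{Forms close to a square}

Put $\kappa=(2\pi e)^{-1/2}$. This is the standard normal density at $1$.

\begin{lem}\label{lem-local}
Let $v=(v_1,\dots,v_n)$ be a unit vector, with $v_i\in\mathbb{R}^d$. Let $B=\Pi B$ satisfy $Bv=0$ and $b:=\|B\|\leq1$. Put
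$$
L=\langle v,X\rangle,\qquad Z=\langle X,BX\rangle,\qquad q=\sum_i|v_i|^4,\qquad\tau^2=b^2+\frac qd.
$$
Then
$$
P(L^2+Z>1)=p_1+\kappa\Big(\frac12EZ^2+\frac qd\Big)+O\Big(\tau^3+\frac{\tau^2}{\sqrt d}\Big).
$$
\end{lem}

\noindent{\bf Proof.} We write $\approx$ for equality up to an error of the stated size.

{\it Step 1: a vector field.} Put $L_i=\langle v_i,\xi_i\rangle$. Let $W$ be differentiation along the tangent field on the product of spheres given by
$$
W\xi_i=\frac{d\,v_i-L_i\xi_i}{d-1}=v_i+V_i,\qquad V_i=\frac{v_i-L_i\xi_i}{d-1}.
$$
This field is $d/(d-1)$ times the gradient of $L$, and its divergence is $-L$. So for Lipschitz functions $H$,
\begin{equation}\label{ibp}
E[WH]=E[LH].
\end{equation}
We have $WL_i=(d|v_i|^2-L_i^2)/(d-1)$ and $W^2L_i=-2L_iWL_i/(d-1)$. Also $|L_i|\leq\sqrt d\,|v_i|$, $|W\xi_i|\leq2|v_i|$ and $0\leq WL_i\leq2|v_i|^2$. The product rule gives $|WV_i|\leq C|v_i|^2/\sqrt d$ and $|W^2V_i|\leq C|v_i|^3/d$. For $V=(V_1,\dots,V_n)$, these bounds and (\ref{mom2}) yield
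$$
\big\||V|\big\|_p\leq\frac C{\sqrt d},\qquad|WV|\leq C\sqrt{\frac qd},\qquad|W^2V|\leq C\frac{\sqrt q}d.
$$

Put $\zeta=WL-1$. Then
$$
\zeta=\sum_i\frac{|v_i|^2-L_i^2}{d-1},\qquad W\zeta=-2\sum_i\frac{L_iWL_i}{d-1},\qquad W^2\zeta=-2\sum_i\frac{(WL_i)^2+L_iW^2L_i}{d-1}.
$$
The first two sums have independent centered terms. In the third, the $i$-th numerator is within $C|v_i|^4/d$ of $|v_i|^4$ in $L^1$. Hence
\begin{equation}\label{zeta}
E\zeta=EW\zeta=0,\qquad\|\zeta\|_2+\|W\zeta\|_2\leq\frac{C\tau}{\sqrt d},\qquad\Big\|W^2\zeta+\frac{2q}d\Big\|_1\leq\frac{C\tau^2}d.
\end{equation}

Put $Z_k=W^kZ$. Since $WX=v+V$ and $Bv=0$,
\begin{gather*}
Z_1=2\langle BX,V\rangle,\qquad Z_2=2\langle BV,V\rangle+2\langle BX,WV\rangle,\\
Z_3=6\langle BV,WV\rangle+2\langle BX,W^2V\rangle.
\end{gather*}
By (\ref{ibp}) and symmetry, $EZ_1=E[LZ]=0$. Applying (\ref{ibp}) to $Z_1$ and to $LZ$ gives $EZ_2=E[(L^2-1)Z]-E[\zeta Z]$. By polarization of the identity in (\ref{var}),
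$$
E[(L^2-1)Z]=-\frac4{d+2}\sum_i\langle v_i,B_{ii}v_i\rangle=O\Big(\frac{b\sqrt q}d\Big).
$$
Since $b\sqrt q/d\leq\tau^2/\sqrt d$, we conclude that
\begin{equation}\label{Zk}
EZ_1=0,\qquad\|Z_1\|_2+\|Z_2\|_2\leq\frac{C\tau}{\sqrt d},\qquad|EZ_2|+\|Z_3\|_2\leq\frac{C\tau^2}{\sqrt d}.
\end{equation}

{\it Step 2: Stein's equation.} Fix a smooth compactly supported function $\chi$ with $\chi(z)=\sqrt{1-z}-1$ for $|z|\leq\frac12$. Put $Y=\chi(Z)$ and $T=L-Y$. We have $P(|Z|>\frac12)\leq Cb^3$, and the change $X\mapsto-X$ fixes $Z$. Therefore
\begin{equation}\label{half}
P(L^2+Z>1)\approx2P(T>1).
\end{equation}
Write $WT=1+\omega$, so that $\omega=\zeta-\chi'(Z)Z_1$. Then $\|Y\|_2\leq C\tau$, $\|\omega\|_2\leq C\tau/\sqrt d$, and
\begin{equation}\label{Yomega}
Y=-\tfrac12Z-\tfrac18Z^2+O(|Z|^3),\qquad\omega=\zeta+\tfrac12Z_1+O(|ZZ_1|).
\end{equation}

Call a function $u$ on $\mathbb{R}$ admissible if it is bounded and continuous, except for a possible jump at $1$. Let $g$ be standard normal and let $He_k$ be the monic Hermite polynomials. Put $u_k=E[u(g)He_k(g)]/k!$. Let $f=\cS u$ be the bounded solution of
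$$
f'(t)-tf(t)=u(t)-u_0,
$$
where this equation also defines $f'(1)$. Both $f$ and $f'$ are admissible and bounded by $4\|u\|_\infty$; see \cite[Lemma 2.4]{CGS11}. Gaussian integration by parts gives
\begin{equation}\label{herm}
f_k=-u_{k+1},\qquad(f')_k=(k+1)f_{k+1}.
\end{equation}
For smooth $H$, apply (\ref{ibp}) to $Hf(T)$ and use $L=T+Y$. The chain rule holds almost everywhere, because the gradients of $T$ and $f(T)$ vanish almost everywhere on $\{T=1\}$. We obtain
\begin{equation}\label{stein}
E[Hu(T)]=u_0EH+E[(YH-WH)\,\cS u(T)]-E[H\omega\,(\cS u)'(T)].
\end{equation}
All admissible functions used below are bounded by an absolute constant. For them, (\ref{stein}) implies
\begin{equation}\label{rule}
E[Hu(T)]=u_0EH-E[WH\,\cS u(T)]+O(\tau\|H\|_2).
\end{equation}

{\it Step 3: the expansion.} Use (\ref{rule}) with $H=Z_1$ and then with $H=Z_2$. By (\ref{Zk}),
\begin{equation}\label{e1}
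E[Z_1u(T)]\approx0.
\end{equation}
With $H=Z^2$, (\ref{rule}) gives
\begin{equation}\label{e2}
E[Z^2u(T)]\approx u_0EZ^2.
\end{equation}
Next use (\ref{stein}) with $H=Z$. Since $YZ=-\frac12Z^2+O(|Z|^3)$, it follows from (\ref{herm}), (\ref{e1}) and (\ref{e2}) that
\begin{equation}\label{e3}
E[Zu(T)]\approx-\tfrac12(\cS u)_0EZ^2=\tfrac12u_1EZ^2.
\end{equation}
Finally use (\ref{rule}) with $H=\zeta$, $H=W\zeta$ and $H=1$ in turn. By (\ref{zeta}),
\begin{equation}\label{e4}
E[\zeta u(T)]\approx E[W^2\zeta\,\cS^2u(T)]\approx-\frac{2q}d(\cS^2u)_0=-\frac{2q}d\,u_2.
\end{equation}

Now take $u=1_{(1,\infty)}$ and $f=\cS u$. For $k\geq1$ we have $u_k=\kappa He_{k-1}(1)/k!$. So (\ref{herm}) gives $f_0=-\kappa$, $f_1=-\kappa/2$ and $(f')_2=-3u_4=\kappa/4$. Apply (\ref{stein}) with $H=1$, substitute (\ref{Yomega}), and use (\ref{e1})--(\ref{e4}) for the functions $f$ and $f'$:
\begin{align*}
P(T>1)-\tfrac12p_1&=E[Yf(T)]-E[\omega f'(T)]\\
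&\approx-\Big(\frac{f_1}4+\frac{f_0}8\Big)EZ^2+\frac{2q}d(f')_2=\frac\kappa4EZ^2+\frac{\kappa q}{2d}.
\end{align*}
Together with (\ref{half}), this proves the lemma.\hfill$\square$

\subsection{Proof of Theorem \ref{thm-matrix}}

The upper bound follows from the lower bound for $-M$. To see that both are optimal, take $Q=\pm(\sum_i\langle\xi_i,e_1\rangle)^2$ and let $n\to\infty$. It remains to prove the lower bound.

We may assume that $M=\Pi M$ and $\|M\|=1$. Then $EQ=\tr M=0$, so the largest eigenvalue $\lambda_1$ of $M$ is positive. Put $\eta=1-\lambda_1^2$.

In Lemma \ref{lem-local}, the term $\kappa(\frac12EZ^2+q/d)$ is at least $\kappa\tau^2/2>0$, by (\ref{var}). Also $\tau\leq b+d^{-1/2}$. Hence there is an absolute constant $\eta_0\in(0,\frac14]$ such that, for all large $d$,
\begin{equation}\label{near}
P(L^2+Z>1)>p_1\qquad\mbox{whenever }b\leq2\sqrt{\eta_0}.
\end{equation}

\textbf{Case 1}: $\eta<\eta_0$.

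Choose $v\in\mathbb{R}^{nd}$ minimizing $\|M-\Pi(vv^T)\|$. A minimizer exists because $\|\Pi(vv^T)\|^2\geq(1-1/d)|v|^4$. Put $B=M-\Pi(vv^T)$, so that $B=\Pi B$. If $w$ is a unit eigenvector for $\lambda_1$, then
$$
\|B\|\leq\|\Pi(M-\lambda_1ww^T)\|\leq\sqrt\eta.
$$
Consequently $|v|^2\geq\|\Pi(vv^T)\|\geq\frac12$. The first order condition for the minimum says that $B$ is orthogonal to $vy^T+yv^T$ for every $y$, that is, $Bv=0$. Thus $Q/|v|^2=L^2-1+Z$, where $L$ and $Z$ are formed from $v/|v|$ and $B/|v|^2$ as in Lemma \ref{lem-local}. By (\ref{near}), $P(Q>0)>p_1$.

\textbf{Case 2}: $\eta\geq\eta_0$.

Let $Q^*$ be obtained from $Q$ by replacing each $\xi_i$ with the standard Gaussian vector $\rho_i\xi_i$. It has the law of $\sum_k\lambda_k(g_k^2-1)$, where the $\lambda_k$ are the eigenvalues of $M$ and the $g_k$ are independent standard normal variables. Lemma \ref{lem-gamma} with $\nu=\frac12$ gives
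$$
P(Q^*>0)\geq p_1+\sigma_{1/2}(\eta_0).
$$
We have $E(\rho_i\rho_j-1)^2\leq4/d$ for all $i\leq j$. By the orthogonality noted before (\ref{var}), $E(Q^*-Q)^2\leq8/d$. The Carbery--Wright inequality \cite{CW01} states that a polynomial of degree two in Gaussian variables, with second moment $1$, lies in $[-t,t]$ with probability at most $C\sqrt t$. Since $E(Q^*)^2=2$, the choice $t=d^{-2/5}$ gives
$$
P(Q>0)\geq P(Q^*>t)-P(|Q^*-Q|\geq t)\geq p_1+\sigma_{1/2}(\eta_0)-Cd^{-1/5}.
$$
This is larger than $p_1$ once $d$ exceeds an absolute constant.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BNR02} A. Ben-Tal, A. Nemirovski and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. {\it SIAM J. Optim.}, 13: 535--560, 2002.

\bibitem{Bu68} D. L. Burkholder. Independent sequences with the Stein property. {\it Ann. Math. Statist.}, 39: 1282--1288, 1968.

\bibitem{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. {\it Math. Res. Lett.}, 8: 233--248, 2001.

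\bibitem{CLT22} G. Chasapis, R. Liu and T. Tkocz. Rademacher--Gaussian tail comparison for complex coefficients and related problems. arXiv:2106.02421, 2021.

\bibitem{CGS11} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. {\it Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{DK22} V. Dvo\v r\'ak and O. Klein. Probability mass of Rademacher sums beyond one standard deviation. arXiv:2104.10005, 2021.

\bibitem{Go79} F. G\"otze. Asymptotic expansions for bivariate von Mises functionals. {\it Z. Wahrsch. Verw. Gebiete}, 50: 333--355, 1979.

\bibitem{Go85} F. G\"otze. Asymptotic expansions in functional limit theorems. {\it J. Multivariate Anal.}, 16: 1--20, 1985.

\bibitem{Gu86} R. K. Guy. Any answers anent these analytical enigmas? {\it Amer. Math. Monthly}, 93: 279--281, 1986.

\bibitem{HK94} P. Hitczenko and S. Kwapie\'n. On the Rademacher series. In {\it Probability in Banach Spaces, 9}, volume 35 of {\it Progr. Probab.}, 31--36. Birkh\"auser, 1994.

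\bibitem{HP23} L. Hollom and J. Portier. Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. arXiv:2306.07811, 2023.

\bibitem{HLS19} Z.-C. Hu, G. Lan and W. Sun. Some explorations on two conjectures about Rademacher sequences. arXiv:1910.11312, 2019.

\bibitem{KK22} N. Keller and O. Klein. Proof of Tomaszewski's conjecture on randomly signed sums. {\it Adv. Math.}, 407: 108558, 2022.

\bibitem{KR20} H. K\"onig and M. Rudelson. On the volume of non-central sections of a cube. {\it Adv. Math.}, 360: 106929, 2020.

\bibitem{Ol96} K. Oleszkiewicz. On the Stein property of Rademacher sequences. {\it Probab. Math. Statist.}, 16: 127--130, 1996.

\bibitem{SB03} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. {\it Probab. Theory Related Fields}, 126: 184--202, 2003.

\bibitem{Ve08} M. Veraar. A note on optimal probability lower bounds for centered random variables. {\it Colloq. Math.}, 113: 231--240, 2008.

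\bibitem{Wi44} J. E. Wilkins. A note on skewness and kurtosis. {\it Ann. Math. Statist.}, 15: 333--335, 1944.

\end{thebibliography}
\end{document}
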